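\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\allowdisplaybreaks

\title{Communication Cost of Symmetric Private Information Retrieval: Exact Results for Any Number of Long Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the upload cost $U$ and the download cost $D$ of symmetric private information retrieval (SPIR) of one of $K$ messages of $L$ bits, with zero error, perfect privacy and fixed-length answers. For two databases, Wang and Ulukus determined the $(U,D)$ region and the minimum of $U+D$ for $K=3$. We give a converse, valid also for nonlinear schemes, and a binary linear scheme, both for general $K$. They meet at $U=2(K-2)$, which is one bit per database below the upload needed for $D=2L$. For every $K\geq4$, the optimal download there is $2L+L/(\lfloor K/2\rfloor-1)$ when $2\lfloor K/2\rfloor-2$ divides $L$, and we determine it to within one bit for all other $L$. We prove that the minimum total cost is exactly $2L+2(K-1)$ whenever $L\geq K^2/4$, and for every $L$ when $K\leq4$. For even $L$, we obtain the whole region for $K=4$, and also for $K=5$ if each query is charged a whole number of bits. Finally, we find the exact minimum total cost for any number $N$ of databases when $L$ is a sufficiently large multiple of $N-1$.
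\end{abstract}

\section{Introduction}
Symmetric private information retrieval (SPIR) \cite{GIKM} lets a user obtain one of $K$ messages, of $L$ bits each, from $N$ replicated databases that do not collude. The index of the message is hidden from each database, and the other messages are hidden from the user. A scheme is charged $U$ bits for its queries (\emph{upload cost}) and $D$ bits for its answers (\emph{download cost}). We write $C^*(N,K,L)$ for the minimum of $U+D$.

Each cost is understood on its own. The download cost is at least $NL/(N-1)$, and this is attained when $N-1$ divides $L$ \cite{SJ}. The minimum upload cost is found in \cite{ZWSF}; it is $2\log K$ for $N=2$, where logarithms are to base $2$. Wang and Ulukus \cite{WU} treat the two costs together for $N=2$, $K=3$. They obtain the corner points $(2\log3,3L)$ and $(4,2L)$, and the value $C^*(2,3,1)=6$. Their later work on random SPIR \cite{Box} gives the optimal point $(4,3L)$ for $K=4$ and even $L$. For $L=1$ and large $K$, Ball, Podolskii and Prior \cite{BPP} achieve a total cost of $2^{O((\log\log K)^2)}$. Without database privacy, the upload needed for optimal download is studied in \cite{TSC,SJLDC}, and the upload needed for one-bit answers in \cite{BFG}. We know of no earlier exact value of $C^*(2,K,L)$ for $K\geq4$.

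In \cite{WU}, two-database SPIR is viewed as conditional disclosure of multiple secrets (CDMS) over a bipartite graph with colored links. Li and Sun \cite{LS} characterize the colored graphs that admit a secure code whose symbols are as short as one message. Their obstruction is a cycle on which some color occurs exactly once. Together with a counting argument, their result already implies that $D=2L$ requires $U\geq2(K-1)$. It does not state how much download is lost when the upload is smaller, and this loss is what decides the total cost. Short cycles of this kind can be found by counting walks with distinct colors, a method used for locally decodable codes in \cite{HKMMS,Sud}.

In this paper, we bound the loss caused by one such cycle in terms of its length, with the best possible constant. A sphere-packing count turns this into a converse for every $K$, whose case $K=3$ gives the converse of \cite[Thm.~2]{WU}. We then construct a scheme on a quotient of the hypercube that meets the converse. The main consequences for two databases are as follows.
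\begin{enumerate}
\item For $K\geq4$, $m=\lfloor K/2\rfloor$ and $L$ divisible by $2m-2$, the optimal download cost and the minimum common randomness at $U=2(K-2)$ are
\begin{align}
D=2L+\frac{L}{m-1},\qquad H(\mathcal R)=L+\frac{L}{m-1}.
\end{align}
\item $C^*(2,K,L)=2L+2(K-1)$ if $L\geq K^2/4$ or $K\leq4$.
\item For $K=4$ and even $L$, the region has exactly two corner points, $(4,3L)$ and $(6,2L)$.
\end{enumerate}
We also extend the total cost formula for long messages to $N$ databases. We do not determine the region below $U=2(K-2)$ for general $K$, and we do not improve the bound of \cite{BPP} for short messages.

\section{Problem Formulation}
\subsection{Symmetric Private Information Retrieval}
We use the model of \cite{SJ,WU} with binary symbols. Each of $N\geq2$ databases stores $W=(W_1,\dots,W_K)$, where $K\geq2$ and the messages are independent and uniform on $\mathbb F_2^L$. We write $W_{\bar k}$ for all messages other than $W_k$. The databases share randomness $\mathcal R$, and the user has randomness $\mathcal F$. The variables $W,\mathcal R,\mathcal F$ are discrete and mutually independent.

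To retrieve $W_k$, the user sends to database $n$ a query $Q_n^{[k]}$, which is a function of $(k,\mathcal F)$. The answer $A_n^{[k]}$ is a string of $D_n$ bits and is a function of $(Q_n^{[k]},W,\mathcal R)$. For all $k,k'$ and $n$, we require
\begin{align}
\text{[reliability]}\quad &H(W_k|\mathcal F,A_{1:N}^{[k]})=0, \label{rel}\\
\text{[user privacy]}\quad &Q_n^{[k]}\sim Q_n^{[k']}, \label{up}\\
\text{[database privacy]}\quad &I(W_{\bar k};\mathcal F,A_{1:N}^{[k]})=0. \label{dp}
\end{align}
Since the queries are independent of $(W,\mathcal R)$, condition \eqref{up} makes the entire view of a database independent of $k$.

Let $M_n$ be the number of queries that database $n$ receives with positive probability. The costs are
\begin{align}
U=\sum_{n=1}^N\log M_n,\qquad D=\sum_{n=1}^N D_n.
\end{align}
As in \cite{WU}, $U$ need not be an integer. We call $\sum_n\lceil\log M_n\rceil$ the \emph{whole-bit upload cost}. The achievable region consists of the pairs $(U,D)$ for which some scheme has costs at most $U$ and $D$. We write $D^*(U)$ for the least download cost among schemes with upload cost at most $U$.

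\subsection{The Colored Graph of a Scheme}
We use the CDMS picture of \cite{WU}, without assuming that the graph is regular or that the queries are uniform. A \emph{node} $u$ is a database together with one of its possible queries. Let $X_u$ be the answer to that query, which is a function of $(W,\mathcal R)$. A \emph{link} $e$ of \emph{color} $k$ is an $N$-tuple of nodes that is queried with positive probability when $W_k$ is retrieved. Let $X_e=(X_u)_{u\in e}$.

By \eqref{up}, every node lies on a link of every color. Conditioning \eqref{rel} and \eqref{dp} on the value of $\mathcal F$ shows that every link $e$ of color $k$ satisfies
\begin{align}
H(W_k|X_e)=0,\quad I(W_{\bar k};X_e)=0,\quad H(X_e)\leq D. \label{link}
\end{align}
For $N=2$, the links form a bipartite graph. A \emph{walk with color set $S$} has $|S|$ links and uses each color of $S$ once, in any order. Such a walk exists from every node, for every $S\subseteq[K]$.

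\section{Main Results}
The converse is stated in terms of the binomial sums
\begin{align}
V_m=\sum_{i=0}^m\binom{K-1}{i}.
\end{align}
In particular, $V_1=K$ and $V_{K-1}=2^{K-1}$.

\begin{theorem}\label{conv}
Let $N=2$ and $M=\min\{M_1,M_2\}$. Every scheme has $M\geq K$, $D\geq2L$ and $H(\mathcal R)\geq L$. If $M<V_m$ for an integer $m\geq2$, then
\begin{align}
D\geq2L+\frac{L}{m-1},\qquad H(\mathcal R)\geq L+\frac{L}{m-1}. \label{convbound}
\end{align}
\end{theorem}

The three unconditional bounds are known \cite{SJ,ZWSF}; the new statement is \eqref{convbound}. We need two lemmas. The first collects standard facts (cf.\ \cite{SJ,LS}) and holds for every $N$.

\begin{lemma}\label{basic}
Let $e$ be a link of color $k$, let $u\in e$, and put $\rho_e=H(X_e)-L$. Then:
\begin{enumerate}
\item[(a)] $X_u$ is independent of $W$.
\item[(b)] For $j\neq k$, the message $W_j$ is independent of $(X_e,W_{\bar j})$, and $H(X_e|W_{\bar j})=\rho_e$.
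\item[(c)] $H(X_u)\leq\rho_e\leq\min\{D-L,H(\mathcal R)\}$.
\end{enumerate}
\end{lemma}

\begin{Proof}
By \eqref{link}, the pair $(X_e,W_k)$ is independent of $W_{\bar k}$. Hence the law of $X_e$ given $W=w$ depends only on $w_k$. This gives the independence in (b), and for $j\neq k$,
\begin{align}
H(X_e|W_{\bar j})=H(X_e|W)=H(X_e|W_k)=\rho_e. \label{rhoe}
\end{align}
The node $u$ also lies on a link of another color $k'$. The law of $X_u$ given $W=w$ is therefore a function of $w_k$ alone and also of $w_{k'}$ alone. It is thus constant, which is (a). Finally, $H(X_u)=H(X_u|W)\leq H(X_e|W)\leq H(\mathcal R)$, and (c) follows from \eqref{link} and \eqref{rhoe}.
\end{Proof}

Let $N=2$ and $\rho=\max_e\rho_e$. For a link $e=\{u,v\}$ whose color is not $j$, Lemma~\ref{basic} gives
\begin{align}
I(X_u;X_v|W_{\bar j})&=H(X_u)+H(X_v)-\rho_e\notag\\
&\geq H(X_e)-\rho_e=L. \label{overlap}
\end{align}
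This mutual information is at most $H(X_u)$, so
\begin{align}
L\leq H(X_u)\leq\rho\leq\min\{D-L,H(\mathcal R)\} \label{rho}
\end{align}
for every node $u$. The next lemma is a quantitative form of the obstruction in \cite[Thm.~1]{LS}. Grouping the nodes in pairs is what gives the sharp constant.

\begin{lemma}\label{cycle}
Let $N=2$. If a closed walk of length $2t$ uses some color exactly once, then $L\leq(t-1)(\rho-L)$.
\end{lemma}

\begin{Proof}
List the nodes as $u_1,\dots,u_{2t}$, so that the closing link from $u_{2t}$ to $u_1$ is the only link of its color $j$. Repeated nodes are allowed. Put $Y_i=(X_{u_{2i-1}},X_{u_{2i}})$ for $i\in[t]$. By Lemma~\ref{basic}(b), $W_j$ is independent of $(Y_1,W_{\bar j})$. On the other hand, the closing link makes $W_j$ a function of $(Y_1,Y_t)$. Therefore,
\begin{align}
L&=H(W_j|Y_1,W_{\bar j})\\
&\leq H(Y_2,\dots,Y_t|Y_1,W_{\bar j})\\
&\leq\sum_{i=2}^t\big[H(Y_i|W_{\bar j})-I(Y_i;Y_{i-1}|W_{\bar j})\big]\\
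&\leq(t-1)(\rho-L), \label{last}
\end{align}
where \eqref{last} applies Lemma~\ref{basic}(b) to the link $\{u_{2i-1},u_{2i}\}$ and \eqref{overlap} to the link $\{u_{2i-2},u_{2i-1}\}$.
\end{Proof}

\begin{Proof}
We now prove Theorem~\ref{conv}. The bounds $D\geq2L$ and $H(\mathcal R)\geq L$ follow from \eqref{rho}. Suppose that $M<V_m$ for some $m\geq1$, and consider a database with $M$ nodes. Fix a starting node in that database if $m$ is even, and in the other database if $m$ is odd. For each $S\subseteq[K]$ with $|S|\leq m$ and $|S|\equiv m \pmod 2$, choose a walk with color set $S$ from the starting node. All these walks end in the database with $M$ nodes. By Pascal's rule, their number is
\begin{align}
\binom Km+\binom K{m-2}+\binom K{m-4}+\cdots=V_m.
\end{align}
Thus two of them, with color sets $S\neq S'$, have the same endpoint. Following one and returning along the other gives a closed walk of length at most $2m$. Every color in the symmetric difference of $S$ and $S'$ occurs on it exactly once. Lemma~\ref{cycle} now gives $L\leq(m-1)(\rho-L)$. For $m=1$ this is impossible, so $M\geq V_1=K$. For $m\geq2$, it gives \eqref{convbound} through \eqref{rho}.
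\end{Proof}

\begin{remark}
For $K=3$ we have $V_2=4$, and \eqref{convbound} reads $D\geq3L$, $H(\mathcal R)\geq2L$. These are the bounds of \cite[Thm.~2]{WU}. They hold as soon as one database has only three queries, however many the other has.
\end{remark}

We turn to achievability. Let $\mathbf e_k$ be the $k$th unit vector. In the classical scheme \cite{CGKS,GIKM}, with the parity restriction of \cite{TSC}, the user draws a uniform even-weight vector $x\in\mathbb F_2^K$ and sends $x$ and $x+\mathbf e_k$. The answer to a query $x$ is $S+\sum_jx_jW_j$, where $S\in\mathbb F_2^L$ is shared and uniform. This achieves
\begin{align}
(U,D)=(2(K-1),2L),\qquad H(\mathcal R)=L. \label{classic}
\end{align}
To reduce the upload, we identify two queries whenever they differ by complementing a fixed group of coordinates.

\begin{theorem}\label{ach}
Let $N=2$, and let $m\geq2$ and $r\geq1$ be integers with $2mr\leq K$. Put $b=\lceil L/(2m-2)\rceil$. There is a binary linear scheme with $M_1=M_2=2^{K-1-r}$ and
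\begin{align}
D=2L+2b,\qquad H(\mathcal R)=L+2b.
\end{align}
\end{theorem}

\begin{Proof}
Choose $r$ disjoint groups of $2m$ indices in $[K]$, and let $G$ be their union. Let $\mathcal C\subseteq\mathbb F_2^K$ be the span of the indicator vectors of the groups. It has dimension $r$ and contains only even-weight vectors. To retrieve $W_k$, the user draws a uniform even-weight vector $x$ and sends the cosets $x+\mathcal C$ and $x+\mathbf e_k+\mathcal C$. The first is uniform over the $2^{K-1-r}$ even cosets, and the second over the $2^{K-1-r}$ odd cosets. This gives user privacy.

Cut the messages into $b$ blocks of at most $2m-2$ bits. All blocks use the same queries and independent common randomness. It suffices to serve a block of length $\ell$ with $\ell+1$ bits per answer and $\ell+2$ shared random bits. For the rest of the proof, $W_j$ denotes this block of message $j$.

In each group, call $\ell+2$ of the indices \emph{active}. Assign to them the $\ell+1$ unit vectors and the all-one vector of $\mathbb F_2^{\ell+1}$, and assign the zero vector to the other indices of the group. Let $z_i$ be the vector assigned to $i$. Within a group, the vectors $z_i$ sum to zero, and any $\ell+1$ active vectors are linearly independent.

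For each $j\in G$, choose a set $I_j$ of $\ell$ active indices from the group of $j$, with $j\notin I_j$. Label the bits of $W_j$ as $W_{j,i}$, $i\in I_j$. The databases share independent uniform variables $S\in\mathbb F_2^{\ell+1}$ and $T\in\mathbb F_2$. The answer to the coset of any vector $x$ is
\begin{align}
A(x)={}&S+T\sum_{i\in G}x_iz_i+\sum_{j\notin G}x_j\,(W_j,0)\notag\\
&+\sum_{j\in G}\sum_{i\in I_j}(x_i+x_j)\,W_{j,i}\,z_i, \label{answer}
\end{align}
where $(W_j,0)$ is $W_j$ padded with one zero. Complementing a group changes neither $\sum_{i\in G} x_iz_i$ nor any of the sums $x_i+x_j$ in \eqref{answer}. Hence $A(x)$ depends only on the coset of $x$.

The user computes $E=A(x)+A(x+\mathbf e_k)$. If $k\notin G$, then $E=(W_k,0)$. If $k\in G$, then
\begin{align}
E=\Big(T+\sum_{j:\,k\in I_j}W_{j,k}\Big)z_k+\sum_{i\in I_k}W_{k,i}\,z_i. \label{diff}
\end{align}
The vectors $z_i$, $i\in I_k$, are linearly independent, and $z_k$ is either zero or outside their span. So $E$ determines $W_k$, which gives reliability.

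For database privacy, fix $x$ and $W$. Because of $S$, the answer $A(x)$ is uniform and independent of $T$, and hence of $E$. Because of $T$, the coefficient of $z_k$ in \eqref{diff} is uniform. The law of $(A(x),E)$ therefore depends on the messages only through $W_k$. This pair is equivalent to the two answers, so \eqref{dp} holds.
\end{Proof}

\begin{example}
Take $K=6$, $L=4$, $m=3$ and $r=1$. Each query has $4$ bits and each answer has $5$ bits. The vectors $z_1,\dots,z_5$ are the unit vectors, and $z_6$ is the all-one vector. With $I_1=\{2,3,4,5\}$ and $I_6=\{1,2,3,4\}$, the sums of the two answers for $k=1$ and $k=6$ are
\begin{align}
&(T',\,W_{1,2},\,W_{1,3},\,W_{1,4},\,W_{1,5}),\\
&(T+W_{6,1},\,\dots,\,T+W_{6,4},\,T).
\end{align}
Here $T'$ is $T$ plus bits of the other messages. The costs are $(U,D)=(8,10)$ and $H(\mathcal R)=6$. Since $16<V_3=26$, Theorem~\ref{conv} shows that the download and the randomness are both optimal at this upload.
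\end{example}

\section{Exact Upload-Download Points $N=2$, Arbitrary $K$}
We now combine the two bounds. They determine the optimal download one bit per database below the point \eqref{classic}. They also show that, for long messages, no saving in upload pays for the extra download.

\begin{theorem}\label{points}
Let $N=2$, $K\geq4$ and $m=\lfloor K/2\rfloor$. Then $D^*(U)=2L$ if and only if $U\geq2(K-1)$. On the nonempty interval $2(K-2)\leq U<2\log V_m$,
\begin{align}
\Big\lceil\frac{L}{m-1}\Big\rceil\leq D^*(U)-2L\leq2\Big\lceil\frac{L}{2m-2}\Big\rceil, \label{second}
\end{align}
and the two bounds differ by at most one. If $2m-2$ divides $L$, then on this interval
\begin{align}
D^*(U)=2L+\frac{L}{m-1},
\end{align}
the minimum common randomness is $L+L/(m-1)$, and one scheme attains both. The statements about the interval also hold for the whole-bit upload budgets $2K-4$ and $2K-3$.
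\end{theorem}

\begin{corollary}\label{five}
Let $N=2$, $K=5$, and let $L$ be even. With whole-bit upload cost, the achievable region has exactly two corner points, $(6,3L)$ and $(8,2L)$.
\end{corollary}

\begin{Proof}
We begin with the converse, using $M\leq2^{U/2}$. If $U<2(K-1)$, then $M<V_{K-1}$, and Theorem~\ref{conv} gives
\begin{align}
D\geq2L+\frac{L}{K-2}. \label{jump}
\end{align}
Since $m\geq(K-1)/2$, the symmetry of the binomial coefficients gives $V_m>2^{K-2}$, so the interval is nonempty. On the interval, $M<V_m$. With a whole-bit upload of at most $2K-3$, one query has at most $K-2$ bits, and again $M\leq2^{K-2}<V_m$. In both cases \eqref{convbound} applies. Since $D$ is an integer, this gives the lower bound in \eqref{second}.

Achievability follows from \eqref{classic} and from Theorem~\ref{ach} with $r=1$. The bounds differ by at most one because $2\lceil y/2\rceil\leq\lceil y\rceil+1$ for every real $y$. For the corollary, $M\geq5$ forces at least three bits per query. The theorem therefore covers every feasible whole-bit budget.
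\end{Proof}

\begin{remark}
Let $K$ be even and let $K-2$ divide $L$. The point of Theorem~\ref{points} is then
\begin{align}
(U,D)=\Big(2(K-2),\ \frac{2(K-1)}{K-2}\,L\Big),
\end{align}
and neither coordinate can be lowered alone. Indeed, $V_{m-1}=2^{K-2}$. By Theorem~\ref{conv}, any smaller upload is infeasible if $K=4$, and forces $D\geq2L+L/(m-2)$ if $K\geq6$. The case $K=4$ of this point is due to \cite{Box}.
\end{remark}

For the total cost, set $L_0(2)=0$, and for $K\geq3$ define
\begin{align}
L_0(K)=\max_{1\leq t\leq K-2}2t\,(K-1-\log V_t).
\end{align}
For $K=3,4,\dots,8$, the values of $\lceil L_0(K)\rceil$ are $1,2,4,5,7,9$.

\begin{theorem}\label{total}
For every $K\geq2$ and $L\geq L_0(K)$,
\begin{align}
C^*(2,K,L)=2L+2(K-1). \label{cstar}
\end{align}
Moreover, $L_0(K)\leq K^2/4$.
\end{theorem}

\begin{Proof}
For the converse, note that $U\geq2\log M$. If $M\geq2^{K-1}$, the lower bound follows from $D\geq2L$. Otherwise, since $M\geq V_1$, there is an integer $t$ with $1\leq t\leq K-2$ and $V_t\leq M<V_{t+1}$. Theorem~\ref{conv} with $m=t+1$ gives
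\begin{align}
U+D\geq2\log V_t+2L+\frac Lt\geq2(K-1)+2L,
\end{align}
where the last step uses $L\geq L_0(K)$. Achievability is \eqref{classic}.

It remains to bound $L_0(K)$. If $2t+1\leq K-1$, then $V_t\geq\sum_{i\leq t}\binom{2t+1}{i}=4^t$. The $t$th term in the definition of $L_0(K)$ is then at most
\begin{align}
2t\,(K-1-2t)\leq\frac{(K-1)^2}{4}.
\end{align}
If $2t\geq K-1$, then $V_t\geq2^{K-2}$. The term is then at most $2t\leq2(K-2)\leq K^2/4$, since $(K-4)^2\geq0$.
\end{Proof}

\begin{remark}
Some condition on $L$ is needed. If $K\geq2L+6$, then Theorem~\ref{ach} with $m=\lceil L/2\rceil+1$ and $r=2$ has total cost $2L+2(K-2)$. The length beyond which \eqref{cstar} always holds thus grows at least linearly and at most quadratically in $K$. We leave its order open.
\end{remark}

\section{Exact Upload-Download Region $N=2$, $K=4$}
For $2\log V_m\leq U<2(K-1)$, the converse in \eqref{jump} does not match our scheme in general. For $K=4$, a parity argument closes this gap. A separate argument covers $L=1$, the only length that Theorem~\ref{total} leaves out.

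\begin{theorem}\label{four}
Let $N=2$ and $K=4$. For even $L$, the achievable region is
\begin{align}
\{U\geq4,\ D\geq3L\}\cup\{U\geq6,\ D\geq2L\}.
\end{align}
For $L=1$, every scheme with $D=3$ has $M_1M_2\geq35$.
\end{theorem}

\begin{corollary}\label{allL}
For $2\leq K\leq4$ and every $L\geq1$, we have $C^*(2,K,L)=2L+2(K-1)$. In particular, $C^*(2,4,1)=8$.
\end{corollary}

\begin{Proof}
\emph{The region.} Theorem~\ref{conv} gives $U\geq4$ and $D\geq2L$. Suppose that $U<6$ and $D<3L$. Then some database has at most seven nodes. By Lemma~\ref{cycle} and \eqref{rho}, no closed walk of length at most four uses a color exactly once.

For a node $u$ of that database and a set $S\subseteq[4]$ of size $0$ or $2$, let $P_S(u)$ be the set of endpoints of all walks from $u$ with color set $S$. These seven sets are nonempty. They are pairwise disjoint, because a common endpoint would give a closed walk of the excluded kind. Hence the database has exactly seven nodes, and each $P_S(u)$ is a single node.

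The map $u\mapsto P_{\{1,2\}}(u)$ has no fixed point, since $P_\emptyset(u)=\{u\}$. It is an involution, since walks can be reversed. This is impossible on seven nodes. The two corner points are achieved by \eqref{classic} and by Theorem~\ref{ach} with $m=2$, $r=1$.

\emph{One-bit messages.} Let $L=1$ and $D=3$. By \eqref{rho}, each answer has at least one bit, so we may take $D_1=2$ and $D_2=1$. We identify binary random variables that agree almost surely up to an additive constant. Let $\mathcal B$ be the set of answers of database 2 under this identification, so that $|\mathcal B|\leq M_2$. Say that a node $u$ of database 1 \emph{computes} a variable if that variable is a function of $X_u$.

Consider a link of color $k$ with answers $X_u$ and $B$. Given $X_u$, the bit $W_k$ is uniform and is a function of the bit $B$. So $u$ computes $B+W_k$. This variable is uniform, because $B$ is independent of $W_k$. We use four facts.
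\begin{enumerate}
\item[(i)] Every $B+W_k$, with $B\in\mathcal B$ and $k\in[4]$, is computed by some node.
\item[(ii)] For every $u$ and $k$, the node $u$ computes $B+W_k$ for some $B\in\mathcal B$.
\item[(iii)] No node computes two variables whose sum is a nonzero linear form in $W$.
\item[(iv)] A node computes at most three uniform binary variables.
\end{enumerate}
Facts (i) and (ii) hold because every node sees every color, and (iii) follows from Lemma~\ref{basic}(a). For (iv), $X_u$ has at most four values of positive probability. The sets of such values with total probability $1/2$ form an antichain. There are thus at most $\binom42=6$ of them, and they come in complementary pairs.

Fix $u$, and use (ii) to choose an element of $\mathcal B$ for each color. The four elements are distinct by (iii). By (iv), two of them satisfy $B+W_k=B'+W_{k'}$ with $k\neq k'$, and $u$ computes this variable. Call $\{B,B'\}$ a \emph{twin pair} of $u$. The pair determines its colors $\{k,k'\}$, since $B+B'=W_k+W_{k'}$.

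The variables $B+W_i$ and $B'+W_i$, $i\in[4]$, are exactly the six variables $B+\sum_{i\in J}W_i$ in which $J$ is a singleton or a triple containing $\{k,k'\}$. By (i) and (iii), they are computed by different nodes. Hence $M_1\geq6$.

Next, take $i\notin\{k,k'\}$ and a node $u'$ that computes $B+W_i$. If $|\mathcal B|=4$, the four elements chosen for $u'$ exhaust $\mathcal B$, so $u'$ also computes some $B'+W_{i'}$. The sum of the two variables is $W_k+W_{k'}+W_i+W_{i'}\neq0$, contradicting (iii). Hence $M_2\geq5$, and we are done if $M_1\geq7$.

Suppose that $M_1=6$. Each of the six variables of a twin pair is then computed by exactly one node. A node with twin pair $\{B,B'\}$ computes $B+W_k$ or $B+W_{k'}$. So a pair serves at most two nodes, and there are at least three distinct twin pairs. Two distinct pairs $\{B,B'\}$ and $\{B,B''\}$ would have different color sets. They would give four singletons and at least three triples $J$, forcing $M_1\geq7$. The pairs are therefore disjoint, so $M_2\geq6$ and $M_1M_2\geq36$.

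\emph{The corollary.} Theorem~\ref{total} covers every case except $K=4$, $L=1$. In that case, $D=2$ needs $U\geq6$, $D=3$ needs $U\geq\log35>5$, and $D\geq4$ needs $U\geq4$. Thus $U+D\geq8$, and \eqref{classic} attains this value.
\end{Proof}

\section{Exact Total Cost for Arbitrary $N$ and $K$}
The same approach applies to more databases. Here we do not optimize the constants.

\begin{theorem}\label{manyN}
Let $N\geq2$ and $K\geq2$. If $M_n<N^{K-1}$ for some database $n$, then
\begin{align}
D\geq\frac{NL}{N-1}+\frac{L}{(N-1)^2(2K-1)}. \label{gapN}
\end{align}
If $N-1$ divides $L$ and $L\geq2N^3K^2\log N$, then
\begin{align}
C^*(N,K,L)=\frac{NL}{N-1}+N(K-1)\log N. \label{cN}
\end{align}
\end{theorem}

\begin{Proof}
We prove the converse first. Write $\lambda=L/(N-1)$ and $D=N\lambda+\Delta$. For every link $e$, Lemma~\ref{basic}(c) gives $L+\rho_e=H(X_e)\leq N\rho_e$ and $\rho_e\leq D-L$. Thus $\lambda\leq\rho_e\leq\lambda+\Delta$, and in particular $\Delta\geq0$. For $u\in e$, the other $N-1$ answers have total entropy at most $(N-1)\rho_e$, so
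\begin{align}
H\big(X_u\,|\,(X_v)_{v\in e\setminus\{u\}}\big)&\geq L+\rho_e-(N-1)\rho_e\notag\\
&\geq\lambda-(N-2)\Delta. \label{fresh}
\end{align}
The same lower bound holds for $H(X_u)$. If the color of $e$ is not $j$, Lemma~\ref{basic}(a) and (b) then give
\begin{align}
H(X_e|X_u,W_{\bar j})=\rho_e-H(X_u)\leq(N-1)\Delta. \label{near}
\end{align}
If the color of $e$ is $j$, then $X_e$ is independent of $W_{\bar j}$. So for distinct $u,u'\in e$, \eqref{fresh} gives
\begin{align}
H(X_{u'}|X_u,W_{\bar j})\geq\lambda-(N-2)\Delta. \label{far}
\end{align}

Suppose that $M_n<N^{K-1}$. For each node and each color, fix one link of that color through the node. Fix also a starting node $v_0$. Given $(n_1,\dots,n_{K-1})\in[N]^{K-1}$ and $n_K=n$, let $v_k$ be the node of database $n_k$ on the fixed link of color $k$ through $v_{k-1}$.

Two different sequences must lead to the same node $v_K$. Let $j$ be the first position where they differ. Their $j$th nodes $u$ and $u'$ are distinct and lie on one link of color $j$. They are also joined, through $v_K$, by a chain of at most $2(K-1)$ links whose colors exceed $j$. Summing \eqref{near} along the chain and comparing with \eqref{far} yields
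\begin{align}
\lambda-(N-2)\Delta\leq2(K-1)(N-1)\Delta.
\end{align}
Hence $\lambda\leq(2K-1)(N-1)\Delta$, which is \eqref{gapN}.

If $L\geq2N^3K^2\log N$, this gives $\Delta\geq NK\log N$, and the download alone exceeds the right side of \eqref{cN}. If instead every $M_n\geq N^{K-1}$, then $U\geq N(K-1)\log N$ and $D\geq N\lambda$. This proves the lower bound in \eqref{cN}.

For achievability, we add the shared mask of \cite{SJ} to the code of \cite{TSC}. Split $W_j$ into pieces $W_{j,1},\dots,W_{j,N-1}$ of $\lambda$ bits, and put $W_{j,0}=0$. The user draws $x\in\mathbb Z_N^K$ uniformly subject to $\sum_jx_j=0$, and sends $x+n\mathbf e_k$ to database $n$. This query is uniform over the $N^{K-1}$ vectors with sum $n$ modulo $N$, for every $k$. The answer to a query $y$ is $S+\sum_jW_{j,y_j}$, where $S\in\mathbb F_2^\lambda$ is shared and uniform. In an order known to the user, the answers are $S'+W_{k,i}$ for $i\in\mathbb Z_N$, where $S'$ is uniform and independent of $(W,x)$. They reveal $W_k$ and nothing about $W_{\bar k}$, and the total cost is the right side of \eqref{cN}.
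\end{Proof}

\end{document}
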